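# Reasoning About Strategies: On the Computability of Dependence Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the verification of multi-agent systems, a specification often requires that some agents can answer whatever strategies the others adopt. *Strategy Logic* (SL) expresses this by quantifying over strategies. Mogavero, Murano, Perelli, and Vardi showed that a true sentence is witnessed by a *dependence map*, which returns the existential strategies as a function of the universal ones. With a single goal, the map can be chosen to work history by history. With several goals, it may need infinitely many choices of the opponents to make one move. A true specification may therefore have no implementation.

In this paper, we study the problem of deciding, on a finite game structure, whether a sentence has a *computable* dependence map. We prove that it is decidable for the Boolean-goal fragment SL[BG] with at most one quantifier alternation. For a prefix $\forall^*\exists^*$ followed by a Boolean combination of LTL goals, a continuous map, or even a procedure reading the source code of the universal strategies, can always be replaced by a program that queries them a bounded number of steps ahead. Decidability fails if either restriction is dropped. The problem is undecidable for SL[BG] with prefix $\exists^*\forall^*\exists^*$. It is $\Pi^1_1$-complete for a single prefix $\forall^*\exists^*$ followed by nested goals, on a fixed two-state structure. If the formula after that prefix may contain quantifiers, even the existence of a Borel map is undecidable. Consequently, it is undecidable whether a relation definable in monadic second-order logic on the infinite binary tree has a computable, a continuous, or a Borel uniformization.

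## 1. Introduction

In the design of open systems, *model checking* establishes that a component can meet its specification, and *synthesis* produces a program that does so. For two-player games with an $\omega$-regular objective, the two tasks go together: a player who can win can do so with finite memory [BL69]. The same is true of the coalitions of *Alternating-Time Temporal Logic* [AHK02].

*Strategy Logic* (SL, for short) makes strategies the objects of quantification. It was introduced for two-player turn-based games in [CHP10] and developed for multi-agent concurrent games by Mogavero, Murano, Perelli, and Vardi [MMPV14]. The latter authors proved that its model checking is decidable, and isolated the *nested-goal*, *Boolean-goal*, and *one-goal* fragments SL[NG], SL[BG], and SL[1G].

In SL, model checking and synthesis come apart. The evidence for a sentence $[\![x]\!]\langle\!\langle y\rangle\!\rangle\psi$ is a *dependence map*, which turns each strategy $x$ into a strategy $y$. For SL[1G], it is shown in [MMPV14] that the map can be taken *elementary*: the action of $y$ on a history depends only on the action of $x$ on that history. For SL[BG] this fails, since $y$ may need to know what $x$ does in the future or on alternative histories.

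Such a dependence is not always an obstacle to implementation. If $x$ is a published protocol, or a controller that can be simulated, a program for $y$ can ask what $x$ would do on any finite number of histories. The obstacle arises when finitely many questions do not suffice. This suggests the problem that we address: *given a finite game structure and a sentence, does some program compute a dependence map for it?*

Our first main result is that this problem is decidable for SL[BG] with at most one quantifier alternation (Theorem 5.9). The substantial case is the prefix $\forall^*\exists^*$. There we prove that a continuous map, a computable map, and a procedure that is handed the source code of the universal strategies all exist under the same condition. When they do, we synthesize a program that looks a bounded number of steps ahead and asks a number of questions linear in the length of the history (Theorem 5.8).

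Our second main result is that both restrictions are needed. A second alternation makes the problem undecidable, already on turn-based structures with three agents (Theorem 4.7). Nested goals make it $\Pi^1_1$-complete, with one prefix $\forall^*\exists^*$ on a fixed structure with one agent and two states (Theorem 4.3). Both lower bounds hold for *every* class of continuous maps that contains the computable maps without lookahead.

Finally, if the formula after the prefix may contain quantifiers, undecidability extends to every such class of Borel maps (Theorem 4.4). This also shows that computable, continuous, and Borel uniformization are undecidable for regular relations on infinite trees (Corollary 4.5).

*Related works.* The closest works on SL are [MMPV14], [MMS13], and [GBM18]. They obtain alternative semantics by allowing a map to read only the current history or its prefixes. In particular, Gardy, Bouyer, and Markey [GBM18] introduce *timeline* dependences and give a fragment with 2ExpTime model checking. We let a map read any history and require only that it be effective. To our knowledge, this problem has not been studied before. The high undecidability proved in [Psh26] concerns satisfiability, whereas our structures are finite and given.

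On infinite words, the analogous problem goes back to Hosch and Landweber [HL72]. Holtmann, Kaiser, and Thomas [HKT12] proved that it is decidable whether an $\omega$-regular relation has a continuous uniformization, and that bounded lookahead suffices. Klein and Zimmermann [KZ16] gave tight bounds. From these works we take the idea of a game on blocks of finitely many types, in which the opponent stays one block ahead. The new difficulty is that our blocks are trees, which several goals traverse and in which they may separate. On trees, Gurevich and Shelah [GS83] showed that definable uniformizations need not exist, and Löding and Winter [LW17] studied uniformization by top-down transducers on finite trees. Our lower bounds use enumeration games in the style of Lachlan [Lac70], the diagonal argument of Kleene's recursion theorem, and a rank derived from Hausdorff's difference hierarchy (see [Kec95]).

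*Outline.* Section 2 recalls the logic. Section 3 defines the classes of dependence maps that we consider. Section 4 proves the lower bounds, and Section 5 gives the decision procedure. Section 6 states what remains open.

## 2. Strategy Logic

In this section, we recall the framework of [MMPV14]. Subsection 2.1 describes the models, and Subsection 2.2 the logic and its fragments.

### 2.1 Underlying framework

**Definition 2.1 (Concurrent Game Structures).** A *concurrent game structure* (CGS) is a tuple $\mathcal G=\langle \mathrm{AP},\mathrm{Ag},\mathrm{Ac},\mathrm{St},\lambda,\tau,s_0\rangle$. Its components are non-empty sets of atomic propositions, agents, actions, and states, a labeling $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$, a transition function $\tau:\mathrm{St}\times\mathrm{Ac}^{\mathrm{Ag}}\to\mathrm{St}$, and an initial state. It is *turn-based* if each state has an *owner* whose action alone determines the successor.

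*All CGSs in this paper are finite.* A *track* is a non-empty finite sequence of states that follows the transitions. Unless otherwise stated, tracks start in $s_0$. The *depth* of a track is its number of transitions, and *level* $d$ is the finite set of tracks of depth $d$. A *strategy* maps tracks to actions.

**Example 2.2 (Binary Structure).** The CGS $\mathcal G_2$ has one agent $\alpha$, actions $0,1$, and states $s_0,s_1$. Action $b$ always leads to $s_b$, and the only proposition $p$ holds exactly in $s_1$. Its tracks form the infinite binary tree. This is the structure used for the lower bound in [MMPV14].

### 2.2 Syntax and semantics

SL extends LTL with the quantifiers $\langle\!\langle x\rangle\!\rangle$ ("for some strategy $x$") and $[\![x]\!]$ ("for all strategies $x$"), and with bindings $(a,x)$, where $a$ is an agent.

A formula is evaluated at a track $\rho$, under an assignment of strategies to its free variables and agents. Propositions are read at the last state of $\rho$. A binding $(a,x)$ gives agent $a$ the strategy of $x$. Temporal operators move along the *play* from $\rho$, obtained by letting each agent follow its current strategy. Evaluating at tracks is equivalent to the translation of strategies used in [MMPV14].

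A formula is *agent-closed* if each temporal operator is in the scope of a binding for every agent. It is a *sentence* if it also has no free variable. A *binding prefix* $\flat$ binds each agent once, and a formula $\flat\psi$ is a *goal*.

A *flat* SL[NG] sentence has the form $\wp\psi$, where $\wp$ is a sequence of quantifiers and the *matrix* $\psi$ is a quantifier-free agent-closed formula whose bindings are grouped in binding prefixes. It is a flat SL[BG] sentence if $\psi$ is a Boolean combination of goals $\flat\psi'$ with $\psi'$ in LTL. General sentences of the two fragments are obtained by taking Boolean combinations and by using sentences in place of atomic propositions. In SL[BG, 1-alt], each quantification prefix has the shape $\exists^*\forall^*$ or $\forall^*\exists^*$.

## 3. Effective Quantifications

In Subsection 3.1, we say what it means to implement a quantification prefix. In Subsection 3.2, we introduce a game that is used for both the lower and the upper bounds.

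### 3.1 Dependence maps

**Definition 3.1 (Witnesses).** A *dependence map* for a prefix $\wp$ is a function $\theta$ from assignments of the universal variables to assignments of the existential ones, such that each strategy $\theta(\chi)(y)$ depends only on the variables preceding $y$ in $\wp$. It is a *witness* for a sentence $\wp\psi$ on $\mathcal G$ if, for every $\chi$, the formula $\psi$ holds at $s_0$ under $\chi$ and $\theta(\chi)$.

By the Skolemization theorem of [MMPV14], a sentence $\wp\psi$ is true iff it has a witness. We equip sets of assignments with the product topology.

**Definition 3.2 (Classes of Maps).** A dependence map $\theta$ is:

1. *continuous* if, for all $\chi,y,\rho$, finitely many values of $\chi$ determine the action $\theta(\chi)(y)(\rho)$;
2. *computable* if one oracle Turing machine computes that action from $(y,\rho)$ with oracle $\chi$, for every $\chi$;
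3. of *lookahead* $\ell$ if that action depends only on the values of $\chi$ on tracks of depth at most $\mathrm{depth}(\rho)+\ell$;
4. *synchronous* if it has lookahead $0$;
5. *Borel* if the preimage of every open set is Borel.

A class of maps is *admissible* if it contains all computable synchronous maps and only continuous maps.

The computable maps, the continuous maps, and the computable maps of bounded lookahead form admissible classes. Elementary maps are synchronous.

Each class $\mathcal C$ induces a semantics for SL[NG], in the way the elementary maps do in [MMPV14]. Subsentences are evaluated from the inside out, and $\wp\psi$ holds at a state if it has a witness in $\mathcal C$ from that state. We call this the *$\mathcal C$-semantics*.

**Example 3.3 (Finite and Infinite Lookahead).** Both of the following sentences are true on $\mathcal G_2$:
$$[\![x]\!]\langle\!\langle y\rangle\!\rangle\big((\alpha,x)\mathsf{XX}p\leftrightarrow(\alpha,y)\mathsf Xp\big),\qquad [\![x]\!]\langle\!\langle y\rangle\!\rangle\big((\alpha,x)\mathsf Fp\leftrightarrow(\alpha,y)\mathsf Xp\big).$$
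The first has no elementary witness, but it has a computable one with lookahead $1$. The second has no continuous witness, since no finite part of the constant strategy $0$ excludes $\mathsf Fp$.

### 3.2 The disclosure game

Consider a sentence $[\![\bar x]\!]\langle\!\langle\bar y\rangle\!\rangle\psi$. Let $\Sigma_\forall=\mathrm{Ac}^{\bar x}$ and $\Sigma_\exists=\mathrm{Ac}^{\bar y}$. We view an assignment of $\bar x$ as a labeling $\xi$ of the tracks by $\Sigma_\forall$, and an assignment of $\bar y$ as a labeling $\eta$ by $\Sigma_\exists$.

One may hope to gain power by inspecting the program of the opponents.

**Definition 3.4 (Program Transformers).** A *program transformer* for the sentence is a partial computable function $T$ with the following property. Whenever a program $e$ computes a total labeling $\xi$, the value $T(e)$ is defined and is a program computing a total labeling $\eta$ such that $\psi$ holds under $(\xi,\eta)$.

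A transformer may answer differently on two programs for the same labeling, and it need not handle non-computable labelings.

**Definition 3.5 (Disclosure Game).** In round $d=0,1,\dots$ of the *disclosure game*, Abelard writes $\xi$ on level $d$. Then Eloise either passes or writes $\eta$ on the first level that she has not yet written. She wins if she writes every level and $\psi$ holds under $(\xi,\eta)$.

**Lemma 3.6 (Disclosure).**

(i) *A continuous witness yields a winning strategy for Eloise. A computable witness yields a computable one.*

(ii) *If Abelard has a computable winning strategy, there is no program transformer.*

*Proof.* *[Item (i)].* Eloise writes her next level as soon as the written part of $\xi$ determines $\theta(\xi)$ on it. If $\theta$ is computable, she writes it in round $d$ provided that the oracle machine halts on all its tracks within $d$ steps, querying only written levels. Levels are finite, so each is eventually written, and $\eta=\theta(\xi)$.

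*[Item (ii)].* Let $T$ be a transformer. By the recursion theorem, there is a program $e$ that simulates the following play. Abelard follows his winning strategy. In round $d$, Eloise runs $T$ on $e$ for $d$ steps. If this returns a program, she runs it for $d$ steps on each track of her next level. If all these runs return labels, she writes them, and otherwise she passes.

On input a track, $e$ returns the label that Abelard writes on it. Every round takes finite time, so $e$ computes a total labeling $\xi$. Hence $T(e)$ computes a total labeling $\eta$ such that $\psi$ holds. But then Eloise writes all of $\eta$ and wins the play, a contradiction. ∎

## 4. Model-Checking Hardness

In this section, we prove the lower bounds. Subsection 4.1 encodes the plays of a counter machine as growing sets. Subsections 4.2 and 4.3 apply the encoding to nested goals and to Borel maps. Subsection 4.4 treats Boolean goals by a different argument.

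### 4.1 Counter games

A *counter machine* has finitely many control states, an initial state $q_0$, two counters that start at zero, and a finite set $\Delta$ of transitions. Each transition $t$ has a source, a target, and an operation $\mathrm{op}(t)$ in
$$\mathrm{Op}=\{\mathrm{inc}_k,\mathrm{dec}_k,\mathrm{zero}_k: k=1,2\}.$$
A decrement is enabled only if its counter is positive, and a zero test only if its counter is zero. We require that some transition be enabled in every configuration. The machine is *deterministic* if exactly one always is.

**Definition 4.1 (Counter Games).** A *counter game* $M$ is a counter machine with its control states divided between Eloise and Abelard, together with an LTL formula $\mathit{win}$ over $\Delta$. The owner of the current state chooses an enabled transition. Eloise wins if the resulting infinite sequence satisfies $\mathit{win}$.

We use two known facts. Deadlocks can be removed in both by adding a sink state.

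- It is undecidable whether a deterministic machine *halts*, that is, ever takes a designated transition $t_{\mathrm{halt}}$ [Min67].
- It is $\Sigma^1_1$-hard to decide whether a machine has a *recurring* computation, one that visits $q_0$ infinitely often [AH94].

Let $K=\Delta\cup\mathrm{Op}\cup\{\bar o:o\in\mathrm{Op}\}\cup\{\mathrm{end}\}$. A *cell* is a pair $(k,i)\in K\times\mathbb N$, and $i$ is its *position*. The *code* of a play $t_0t_1\cdots$ is the sequence of cells in which step $i$ contributes
$$(t_i,i),\quad(o,r),\quad(\mathrm{end},i),\quad(\bar o,r).$$
Here $o=\mathrm{op}(t_i)$, and $r$ is the number of earlier steps with operation $o$. The cells $c_0,c_1,\dots$ of a code are distinct, and $c_n$ has position at most $n$.

A *stage* is the set of cells in a finite prefix of a code, and it determines that prefix. A cell is *due* in a stage if it can come next in some code.

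The due cells can be recognized without counting. Given a stage $B$, let $n$ be least with $(\mathrm{end},n)\notin B$, and let $r_o$ be least with $(\bar o,r_o)\notin B$. There are three cases.

1. Some $(t,n)$ with $t\in\Delta$ is in $B$. Put $o=\mathrm{op}(t)$. The due cell is $(o,r_o)$ if this is not in $B$, and $(\mathrm{end},n)$ otherwise.
2. Case 1 fails and some $(o,r_o)$ is in $B$. The due cell is $(\bar o,r_o)$.
3. Neither case holds. The control state is the target of the transition at position $n-1$, or $q_0$ if $n=0$. Counter $k$ is zero iff $r_{\mathrm{inc}_k}=r_{\mathrm{dec}_k}$. The due cells are the $(t,n)$ with $t$ enabled.

We say that it is a player's *turn* if Case 3 holds and that player owns the control state.

View sets of cells $A$ and $B$ as tuples of unary predicates $A_k,B_k$ on $(\mathbb N,<)$. The three cases give first-order formulas for "due" and "turn" that are correct on stages. Their meaning on other sets will not matter. So the conjunction of the following conditions is first-order.

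- **(W1)** $B\subseteq A$, and no position carries two transitions in $B$.
- **(W2)** Suppose that $B$ is finite. If it is Eloise's turn, some due cell is not in $A$. Otherwise, no due cell is in $A$.
- **(W3)** If $B$ is infinite, then $\mathit{win}$ holds with each $t\in\Delta$ read as $B_t$.

Every first-order sentence over $(\mathbb N,<)$ with unary predicates can be effectively translated into an LTL formula equivalent to it at position $0$ [Kam68, GPSS80]. Let $W_M$ be such a formula for (W1)–(W3).

For an agent-closed formula $\varepsilon(x)$ with one free variable, define
$$\varphi_M^{\varepsilon}=[\![x_k]\!]_{k\in K}\,\langle\!\langle y_k\rangle\!\rangle_{k\in K}\,\langle\!\langle w\rangle\!\rangle\;(\alpha,w)\Big(\mathsf G\neg p\wedge W_M\big[A_k:=\varepsilon(x_k),\,B_k:=\varepsilon(y_k)\big]\Big).$$
On $\mathcal G_2$, an assignment determines the sets
$$A=\{(k,i):\varepsilon(x_k)\text{ holds at }s_0^{i+1}\},\qquad B=\{(k,i):\varepsilon(y_k)\text{ holds at }s_0^{i+1}\}.$$
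The formula after the prefix holds iff the play of $w$ stays in $s_0$ and $(A,B)$ satisfies (W1)–(W3). In the witnesses built below, $w$ always plays $0$.

### 4.2 Nested goals

Take $\varepsilon_1(x)=(\alpha,x)\mathsf X(p\wedge\mathsf F\neg p)$, which says that $x$ moves to $s_1$ and later returns to $s_0$. Then $\varphi_M^{\varepsilon_1}$ is a flat SL[NG] sentence. Membership of a cell is certified by a finite part of a strategy, and the certificate can be postponed arbitrarily long. The strategies thus *enumerate* $A$ and $B$.

**Lemma 4.2 (Counter-Game Reduction).** *Consider $\varphi_M^{\varepsilon_1}$ on $\mathcal G_2$.*

(i) *A winning strategy for Eloise in $M$ yields a synchronous witness, which is computable if the strategy is.*

(ii) *A continuous witness yields a winning strategy for Eloise in $M$, which is computable if the witness is.*

*Proof.* *[Item (i)].* Let $A^d$ be the finite set of cells $(k,i)$ such that the play of $x_k$ from $s_0^{i+1}$ moves to $s_1$ and has returned to $s_0$ by depth $d$. These sets increase to $A$.

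Define stages $B^0=\emptyset\subseteq B^1\subseteq\cdots$ as follows. If it is Eloise's turn in $B^d$, add the due cell chosen by her strategy, provided that it lies in $A^d$. If it is not her turn, add the first due cell lying in $A^d$, if there is one.

Let $y_k$ play $0$ on the track $s_0^{i+1}s_1^{j}$, for $j\ge1$, iff $(k,i)\in B^{i+j}$. Let it play $1$ everywhere else. This map is synchronous, and it is computable if her strategy is. It gives $B=\bigcup_dB^d$.

Condition (W1) holds by construction. If $B$ is finite, the construction has stopped for good, which gives (W2). If $B$ is infinite, it is the code of a play consistent with her strategy, which gives (W3).

*[Item (ii)].* By Lemma 3.6, Eloise has a winning strategy in the disclosure game. To play $M$, we simulate Abelard against that strategy.

The simulated Abelard writes action $1$ everywhere, except when he *offers* a cell $(k,i)$. He does this by making $x_k$ play $0$ on a track $s_0^{i+1}s_1^j$, with $j\ge1$, whose level he has not yet written. Thus $A$ is the set of offered cells.

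He keeps a stage $C$, initially empty, and repeats the following steps.

1. On Eloise's turn, he offers all due cells. On Abelard's turn, he offers the cell of the transition chosen by the opponent in $M$. In Cases 1 and 2, he offers the unique due cell.
2. He continues writing levels until the written part of $\eta$ certifies that one of the cells just offered is in $B$.
3. He adds one such cell to $C$, and calls the other cells just offered *rejected*. On Eloise's turn, the added cell defines her move in $M$.

We always have $C\subseteq B$. By (W1), the set $B$ contains only offered cells and no rejected one.

Suppose that Step 2 lasts forever. Since Eloise writes every level, no current offer is in $B$. Hence $B=C$, and the current offers violate (W2). So Step 2 always ends. In the limit, $B$ is exactly the code of the play of $M$, which satisfies $\mathit{win}$ by (W3). The simulation is effective when the witness is computable. ∎

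**Theorem 4.3 (SL[NG] Model-Checking Hardness).** *Consider flat SL[NG] sentences with prefix $\forall^*\exists^*$ on the fixed structure $\mathcal G_2$.*

(i) *For every admissible class $\mathcal C$, the existence of a witness in $\mathcal C$ is $\Pi^1_1$-hard.*

(ii) *The existence of a computable witness is $\Pi^1_1$-complete.*

(iii) *The existence of a continuous witness is also $\Sigma^1_1$-hard. Some sentence has a continuous witness but no computable one.*

*Proof.* For (i), give all control states to Abelard, and let $\mathit{win}$ say that the computation is not recurring. Eloise has only the empty strategy. By Lemma 4.2, there is a computable synchronous witness if the machine has no recurring computation, and no continuous witness otherwise.

For (ii), the truth of a quantifier-free matrix is arithmetical in the assignment. So the statement that a given oracle machine is total and satisfies the matrix on every oracle is $\Pi^1_1$. This class is closed under existential quantification over machine indices.

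For (iii), give all control states to Eloise, and let $\mathit{win}$ say that the computation is recurring. Lemma 4.2 gives the hardness. No $\Sigma^1_1$-hard set is $\Pi^1_1$, so the sets in (ii) and (iii) differ. ∎

### 4.3 Borel maps

We now allow quantifiers after the prefix. They keep their classical meaning, and a witness is required for the outer prefix only.

**Theorem 4.4 (Borel Hardness).** *Let $\mathcal C$ contain all computable synchronous maps and only Borel maps. It is undecidable whether an SL sentence $[\![\bar x]\!]\langle\!\langle\bar y\rangle\!\rangle\psi$ has a witness in $\mathcal C$ on $\mathcal G_2$.*

*Proof.* Let $M$ be a deterministic machine. Give all its states to Abelard, and let $\mathit{win}=\mathsf G\neg t_{\mathrm{halt}}$. Let $c_0,c_1,\dots$ be the code of its unique play. We use $\varphi_M^{\varepsilon_2}$, where
$$\varepsilon_2(x)=[\![z]\!](\alpha,z)\,\mathsf X\big(p\to\mathsf{FG}\,(\alpha,x)\mathsf X\neg p\big).$$

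For a cell $c=(k,i)$, identify the tracks extending $s_0^{i+1}s_1$ with $\{0,1\}^*$. Let $X_c$ and $Y_c$ be the sets of these tracks on which $x_k$ and $y_k$, respectively, play $1$. Call a subset of $\{0,1\}^*$ *sparse* if every infinite word has only finitely many prefixes in it. Then $c\in A$ iff $X_c$ is sparse, and $c\in B$ iff $Y_c$ is sparse.

*[$M$ does not halt].* Put
$$Y_c=\{0^n:c\notin\{c_0,\dots,c_n\}\}\;\cup\;\{0^n10^j1u: c=c_n,\ j\le n,\ u\in X_{c_j}\},$$
and let each $y_k$ play $0$ on the tracks $s_0^{i+1}$. This map is computable. It is synchronous because $c_j$ has position at most $n$.

If $c$ is not in the code, the word $0^\omega$ shows that $Y_c$ is not sparse. If $c=c_n$, then $Y_c$ is sparse iff $X_{c_0},\dots,X_{c_n}$ all are. Hence
$$B=\{c_n:c_0,\dots,c_n\in A\},$$
and (W1)–(W3) hold.

*[$M$ halts].* Let $\theta$ be any Borel map. We claim that there is a labeling $\xi$ such that the sets $A$ and $B$ determined by $\xi$ and $\theta(\xi)$ satisfy
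$$A=\{c_n:c_0,\dots,c_{n-1}\in B\}.\tag{$*$}$$

We use three standard facts [Kec95]. Coanalytic sets are closed under Borel preimages, countable unions, and countable intersections. They admit universal sets. Every coanalytic subset of $2^\omega$ reduces continuously to the set of well-founded trees on $\mathbb N$.

Sparseness is coanalytic. Moreover, a tree on $\mathbb N$ is well-founded iff its image under $(n_1,\dots,n_r)\mapsto0^{n_1}1\cdots0^{n_r}1$ is sparse. So every coanalytic subset of $2^\omega$ reduces continuously to sparseness.

Let $U\subseteq2^\omega\times2^\omega\times(K\times\mathbb N)$ be a coanalytic set whose sections $U_a$, for $a\in 2^\omega$, include all coanalytic subsets of $2^\omega\times(K\times\mathbb N)$. For each cell $c$, choose a continuous map $a\mapsto X_c(a)$ such that $X_c(a)$ is sparse iff $(a,a,c)\in U$. Different cells concern different variables or disjoint subtrees. So these maps combine into a continuous map $a\mapsto\xi(a)$.

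Let $B(a)$ be the set determined by $\theta(\xi(a))$. The set
$$\{(a,c_n): n\in\mathbb N,\ c_0,\dots,c_{n-1}\in B(a)\}$$
is coanalytic, so it equals $U_b$ for some $b$. The labeling $\xi(b)$ satisfies $(*)$, which proves the claim.

Suppose now that $\theta$ is a witness, so that $B\subseteq A$ by (W1). If every $c_n$ is in $B$, then $B$ is the whole code, and (W3) fails. Otherwise, let $n$ be least with $c_n\notin B$. By $(*)$, we have $A=\{c_0,\dots,c_n\}$, and so $B=\{c_0,\dots,c_{n-1}\}$. The due cell $c_n$ is in $A$, and (W2) fails. Thus there is no Borel witness. ∎

A *uniformization* of a formula $R(\bar X,\bar Y)$ is a function $F$ such that $R(\bar X,F(\bar X))$ holds for all $\bar X$.

**Corollary 4.5 (Uniformization on Trees).** *Given a monadic second-order formula $R(\bar X,\bar Y)$ such that $\forall\bar X\exists\bar Y R$ holds in the infinite binary tree, it is undecidable whether $R$ has a computable uniformization. The same holds for continuous and for Borel uniformizations.*

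*Proof.* Strategies of $\mathcal G_2$ are subsets of the binary tree, and the semantic clauses of SL translate directly into monadic second-order logic. So Theorem 4.4 applies. The condition $\forall\bar X\exists\bar Y R$ is necessary for a uniformization to exist, and it is decidable [Rab69]. Restricting to formulas that satisfy it therefore preserves undecidability. ∎

### 4.4 Boolean goals with two alternations

A Boolean combination of goals observes only finitely many plays, so the previous encoding is unavailable. We instead represent a number by how often a player may change his mind. Continuity allows two such numbers to be compared.

For a subset $L$ of a metrizable space, with $\mathrm{cl}$ denoting closure, put
$$E_0(L)=L,\qquad E_{n+1}(L)=L\cap\mathrm{cl}\big(\mathrm{cl}(E_n(L))\setminus L\big).$$
Let $\mathrm{rk}(L)$ be the least $n$ with $E_n(L)=\emptyset$, or $\infty$ if there is none. Once one of these sets is empty, so are all later ones.

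**Lemma 4.6 (Rank).**

(i) *Let $f$ be continuous on an open set $O$, with $z\in L\iff f(z)\in L'$ for all $z\in O$. Then $f(E_n(L)\cap O)\subseteq E_n(L')$ for all $n$.*

(ii) *Let a space $Z$ be partitioned into a dense open set $Z_0$, a set $Z_1$, and a non-empty closed set $Z_2\subseteq\mathrm{cl}(Z_1)$. For $L\subseteq Z$, put $L^+=(L\times Z_0)\cup(Z\times Z_2)$. Then $\mathrm{rk}(L\times Z)=\mathrm{rk}(L)$ and $\mathrm{rk}(L^+)=\mathrm{rk}(L)+1$.*

*Proof.* *[Item (i)].* We use induction on $n$, the case $n=0$ being the hypothesis. A point $z\in E_{n+1}(L)\cap O$ is a limit of points $z'\in O\setminus L$, each of which is a limit of points of $E_n(L)\cap O$. So each $f(z')$ lies in $\mathrm{cl}(E_n(L'))\setminus L'$. As $f(z)\in L'$, we get $f(z)\in E_{n+1}(L')$.

*[Item (ii)].* Write $E_n$ for $E_n(L)$. The first claim follows from $E_n(L\times Z)=E_n\times Z$. For the second, put $F_0=Z$ and $F_{n+1}=\mathrm{cl}(E_n)$. We show by induction that
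$$E_n(L^+)=(E_n\times Z_0)\cup(F_n\times Z_2).$$
This holds for $n=0$. If it holds for $n$, then
$$\mathrm{cl}(E_n(L^+))\setminus L^+=\big((\mathrm{cl}(E_n)\setminus L)\times Z_0\big)\cup\big(\mathrm{cl}(E_n)\times Z_1\big).$$
Take the closure, using $\mathrm{cl}(Z_0)=Z$ and $\mathrm{cl}(Z_1)=Z_1\cup Z_2$, and intersect with $L^+$. This gives the formula for $n+1$. So $E_0(L^+)$ is non-empty, and $E_{n+1}(L^+)$ is empty iff $E_n$ is. ∎

**Theorem 4.7 (SL[BG] Model-Checking Hardness).** *For every admissible class $\mathcal C$, it is undecidable whether a flat SL[BG] sentence with prefix $\exists^*\forall^*\exists^*$ has a witness in $\mathcal C$ on a given turn-based CGS with three agents.*

*Proof.* Let $M$ be a deterministic machine and $\Delta'=\Delta\setminus\{t_{\mathrm{halt}}\}$, which we may assume non-empty. The CGS has a *builder* $\alpha$, a *runner* $\beta$, and a *selector* $\gamma$. Each state is also an atomic proposition, true only there. The initial state is $\mathit{spine}$.

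| State | Owner | Successors |
|---|---|---|
| $\mathit{spine}$ | $\gamma$ | $\mathit{spine}$, $\mathit{pick}$ |
| $\mathit{pick}$ | $\alpha$ | every $t\in\Delta'$ |
| $t\in\Delta'$ | $\beta$ | $\mathit{up}_0$, $\mathit{gate}_1$, $\mathit{gate}_2$ |
| $\mathit{gate}_k$ ($k=1,2$) | $\alpha$ | $\mathit{up}_k$, $\mathit{sink}$ |
| $\mathit{up}_k$ ($k=0,1,2$) | $\beta$ | $\mathit{up}_k$, $\mathit{dn}_k$ |
| $\mathit{dn}_k$ ($k=1,2$) | $\beta$ | $\mathit{dn}_k$, $\mathit{gate}_k$ |
| $\mathit{dn}_0$ | $\beta$ | $\mathit{dn}_0$, $\mathit{sink}$ |
| $\mathit{sink}$ | $\beta$ | $\mathit{sink}$ |

*Column* $i$ consists of the tracks extending $\mathit{spine}^{i+1}\mathit{pick}$. *Arena* $k$ consists of the states with index $k$.

Write $\flat(u,r)$ for $(\alpha,e)(\beta,r)(\gamma,u)$. For $k=1,2$ and a pair $\mathbf r=(r,r')$ of runner variables, put
$$\mathrm{Val}_k(u,\mathbf r)=\flat(u,r)\mathsf{FG}\,\mathit{up}_k,$$
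$$\mathrm{Val}^+_k(u,\mathbf r)=\flat(u,r')\mathsf{FG}\,\mathit{up}_0\vee\big(\mathrm{Val}_k(u,\mathbf r)\wedge\neg\flat(u,r')\mathsf{FG}\,\mathit{dn}_0\big).$$
Let $\mathrm{Old}_{t,k}$ be $\mathrm{Val}_k^+$ if $\mathrm{op}(t)=\mathrm{inc}_k$, and $\mathrm{Val}_k$ otherwise. Let $\mathrm{New}_{t,k}$ be $\mathrm{Val}^+_k$ if $\mathrm{op}(t)=\mathrm{dec}_k$, and $\mathrm{Val}_k$ otherwise.

The prefix of the sentence is
$$\langle\!\langle e\rangle\!\rangle\;[\![u,\mathbf x_1,\mathbf x_1',\mathbf x_2,\mathbf x_2']\!]\;\langle\!\langle v,\mathbf y_1,\mathbf y'_1,\mathbf y_2,\mathbf y'_2\rangle\!\rangle,$$
where bold letters are pairs of variables, and unused variables may be dropped. Let $x$ be the first variable of $\mathbf x_1$, and put $\mathrm{Has}_t(u)=\flat(u,x)\mathsf Ft$. The matrix is the conjunction of the following clauses, for $t\in\Delta'$ and $k=1,2$.

1. If $\flat(u,x)\mathsf X\,\mathit{pick}$, then $\neg\mathrm{Val}_k(u,\mathbf x_k)$, and $\mathrm{Has}_{t'}(u)$ for some $t'\in\Delta'$ with source $q_0$.
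2. If $\mathrm{Has}_t(u)$ and $\mathrm{op}(t)=\mathrm{zero}_k$, then $\neg\mathrm{Val}_k(u,\mathbf x_k)$.
3. If $\mathrm{Has}_t(u)$, then $\mathrm{Has}_{t'}(v)$ for some $t'\in\Delta'$ whose source is the target of $t$.
4. If $\mathrm{Has}_t(u)$, then $\mathrm{Old}_{t,k}(u,\mathbf x_k)\leftrightarrow\mathrm{New}_{t,k}(v,\mathbf y_k)$.
5. If $\mathrm{Has}_t(u)$, then $\mathrm{New}_{t,k}(v,\mathbf x'_k)\leftrightarrow\mathrm{Old}_{t,k}(u,\mathbf y'_k)$.

*[A continuous witness implies that $M$ does not halt].* The witness fixes one strategy $e$, which chooses a transition $t(i)\in\Delta'$ in each column $i$. Let $Z$ be the space of strategies. Let $L_k(i)\subseteq Z$ be the set of runner strategies whose play against $e$ in column $i$ satisfies $\mathsf{FG}\,\mathit{up}_k$.

Say that column $i$ *represents* the configuration $(q,n_1,n_2)$ if $t(i)$ has source $q$ and $\mathrm{rk}(L_k(i))=n_k$ for $k=1,2$. By Clause 1, column $0$ represents the initial configuration. It suffices to prove the following: if column $i$ represents a configuration, then $t(i)$ is enabled in it, and some column represents its successor.

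In any column $j$, the formula $\mathrm{Val}_k$ defines the set of pairs $L_k(j)\times Z$. The formula $\mathrm{Val}_k^+$ defines $L_k(j)^+$, where $Z_2$ and $Z_1$ consist of the strategies that end in $\mathit{up}_0$ and in $\mathit{dn}_0$, respectively, in that column, and $Z_0$ consists of the rest. This partition satisfies the hypotheses of Lemma 4.6(ii), because a runner can leave either state arbitrarily late.

Put $t=t(i)$, and fix $u$ selecting column $i$. Let $P_k$ be the set defined by $\mathrm{Old}_{t,k}$ in column $i$. Its rank $a_k$ is finite. Let $N_k(j)$ be the set defined by $\mathrm{New}_{t,k}$ in column $j$. Choose the other universal strategies as follows.

- If $a_k>0$, take $\mathbf x_k\in E_{a_k-1}(P_k)$. Otherwise, take any $\mathbf x_k$.
- Take $\mathbf x'_k$ in $E_{a_k}(N_k(j))$ for every $j$ for which this set is non-empty. This is possible because membership in that set depends only on the actions in column $j$, and the columns are disjoint.

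By Clause 3, the answer $v$ selects a column $j$ such that the source of $t(j)$ is the target of $t$. By continuity, it selects the same $j$ throughout a neighborhood of our assignment.

Vary $\mathbf x_k$ alone in this neighborhood. By Clause 4, Lemma 4.6(i) applies to the map $\mathbf x_k\mapsto\mathbf y_k$, and gives $\mathrm{rk}(N_k(j))\ge a_k$. If the inequality were strict, then $\mathbf x'_k$ would lie in $E_{a_k}(N_k(j))$. Varying $\mathbf x'_k$ and using Clause 5 would then give $E_{a_k}(P_k)\neq\emptyset$, which is false. So $\mathrm{rk}(N_k(j))=\mathrm{rk}(P_k)$.

By Lemma 4.6(ii), the ranks in column $j$ are therefore those of column $i$ updated by $\mathrm{op}(t)$. In particular, a decremented counter is positive. By Clause 2, a counter tested for zero is zero. So $t$ is enabled, and column $j$ represents the successor.

*[If $M$ does not halt, there is a computable synchronous witness].* In column $i$, let $e$ choose the transition taken from the $i$-th configuration of $M$. Let it move from $\mathit{gate}_k$ to $\mathit{up}_k$ on exactly the first $n_k$ visits, where $n_k$ is the value of counter $k$ in that configuration. Let $v$ leave the spine one step after $u$ does. Clauses 1–3 then hold.

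Put $n_0=1$. The *$k$-score* of a track in the column is the number of times it has left $\mathit{up}_k$ or $\mathit{dn}_k$ for a different state. If the track has entered another arena, its $k$-score is $2n_k$. Before the column is reached, it is $0$. Along a play consistent with $e$, the score is non-decreasing and at most $2n_k$. The play satisfies $\mathsf{FG}\,\mathit{up}_k$ iff the final score is even and below $2n_k$. It satisfies $\mathsf{FG}\,\mathit{dn}_k$ iff the final score is odd.

We also give each formula a score at time $d$, computed from the first $d$ steps of its plays, and a *cap*.

- The score of $\mathrm{Val}_k$ is the $k$-score of $r$. Its cap is $2n_k$.
- The score of $\mathrm{Val}_k^+$ is the $0$-score of $r'$ if that is below $2$, and $2$ plus the $k$-score of $r$ otherwise. Its cap is $2n_k+2$.

Each formula is true iff its final score is even and below its cap. The two sides of each equivalence in Clauses 4 and 5 have the same cap, since adjacent columns hold consecutive configurations.

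It remains to make the existential runners copy the score $\sigma$ of the opposite side. That side is read in the previous column for $\mathbf y_k$, and in the next column for $\mathbf y'_k$. The *target* of the runner of $\mathrm{Val}_k$ is $\sigma$. For $\mathrm{Val}^+_k$, the target is $\min(\sigma,2)$ for $r'$ and $\sigma-2$ for $r$.

Each existential runner enters its own arena. On a track of depth $d$, it leaves its current state iff its score is below its target at time $d$. On all other tracks, it plays a fixed action. The final scores of the two sides are then equal, so Clauses 4 and 5 hold. The map is computable and synchronous. ∎

## 5. Model-Checking Procedures

In this section, we decide the one-alternation fragment of SL[BG]. Subsection 5.1 classifies the finite pieces of a universal assignment into finitely many types. Subsection 5.2 uses them to reduce the disclosure game to a finite game. Subsection 5.3 derives the procedure.

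Fix a CGS and a flat sentence $\varphi=[\![\bar x]\!]\langle\!\langle\bar y\rangle\!\rangle\psi$, where $\psi$ is a Boolean combination of goals numbered $1,\dots,m$.

Take the product of the CGS with deterministic parity automata for the LTL formulas of the goals. This does not change the tree of tracks. So we may assume that each state $s$ has priorities $\Omega_1(s),\dots,\Omega_m(s)\in\mathbb N$, and that goal $j$ holds iff the greatest value of $\Omega_j$ seen infinitely often on its play is even.

The binding prefix of goal $j$ induces a function $\tau_j:\mathrm{St}\times\Sigma_\forall\times\Sigma_\exists\to\mathrm{St}$. From a track $\rho$ ending in $s$, the play of that goal continues to $\tau_j(s,\xi(\rho),\eta(\rho))$.

### 5.1 Blocks and types

**Definition 5.1 (Blocks and Moves).** A *block* of height $h\ge0$ with root $s$ is a $\Sigma_\forall$-labeling of the tracks from $s$ of depth below $h$, called its *inner nodes*. Its *leaves* are the tracks from $s$ of depth $h$.

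The *profile* of a leaf consists of its last state and, for each $j$, the greatest value of $\Omega_j$ on its first $h$ states, or $0$ if $h=0$.

A *move* of a non-empty set $S$ of goals through a block is a map $\mu$ from $S$ to the leaves such that a single $\Sigma_\exists$-labeling of the inner nodes leads each goal $j\in S$ from the root to $\mu(j)$. Its *kernel* is the partition of $S$ according to the leaf reached.

The possible moves alone do not adequately describe a block, because Abelard can continue differently below different leaves. We account for this by coloring the leaves.

**Definition 5.2 (Types).** Let $c$ be a coloring of the leaves of a block $B$. The *outcome* of a move $\mu$ of $S$ consists of its kernel and, for each $j\in S$, the profile and color of $\mu(j)$. Let $\mathrm{Out}(B,c)$ be the set of outcomes of all moves of all non-empty sets of goals. The *$n$-type* of $B$ consists of its root and the set
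$$\{\mathrm{Out}(B,c): c\text{ uses colors in }\{1,\dots,n\}\}.$$

The number of $n$-types is finite and has a computable bound. For $n\le n'$, the $n'$-type determines the $n$-type: identify all colors above $n$ with $n$.

**Lemma 5.3 (Type Composition).** *The $n$-type of a block of positive height is computable from its root, the label of its root, and the $n$-types of the blocks at the successors of its root.*

*Proof.* Let $s$ be the root and $a$ its label. A coloring $c$ of the block $B$ is an independent choice of colorings $c_t$ of the blocks $B_t$ at the successors $t$ of $s$.

A move of $S$ is obtained by choosing $b\in\Sigma_\exists$ and then, independently for each $t$, a move through $B_t$ of the set $\{j\in S:\tau_j(s,a,b)=t\}$, when this is non-empty. Its kernel is the union of their kernels. Its profiles are obtained from theirs by taking maxima with the priorities of $s$.

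So $\mathrm{Out}(B,c)$ is computable from $s$, $a$, and the sets $\mathrm{Out}(B_t,c_t)$. Letting the $c_t$ vary gives the type. ∎

We would like the color of a leaf to name the type of the block placed below it. This is circular, as the number of types grows with the number of colors. We break the circle by induction on the number of goals that travel together.

Put $n_1=1$, and let $n_{k+1}$ be a computable upper bound on both $n_k$ and the number of $n_k$-types. For $k\geq 1$, write $B\sim_kB'$ if the two blocks have the same $n_k$-type. Let $\sim_0$ relate all blocks. Then $\sim_k$ refines $\sim_{k-1}$, and $\sim_{k-1}$ has at most $n_k$ classes.

Let $R_h$ be the set of $n_m$-types of the blocks of height $h$. By Lemma 5.3, $R_{h+1}$ is a computable function of $R_h$. So we can compute $h_0,p\ge1$ such that $R_{h+p}=R_h$ for all $h\ge h_0$.

Call a block *standard* if it has height $h_0$. An *attachment* for a block assigns to each leaf a standard block rooted at the last state of that leaf.

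**Lemma 5.4 (Attachment Transfer).** *Let $S$ be a set of $k\ge1$ goals, let $B\sim_kB'$, and let $\kappa$ be an attachment for $B$. One can compute an attachment $\kappa'$ for $B'$ with the following property. For every move $\mu'$ of $S$ through $B'$, there is a move $\mu$ of $S$ through $B$ with the same kernel such that, for each class $S'$ of the kernel and each $j\in S'$:*

1. *$\mu(j)$ and $\mu'(j)$ have the same profile;*
2. *$\kappa(\mu(j))\sim_{|S'|}\kappa'(\mu'(j))$.*

*Proof.* Color each leaf $l$ of $B$ by the $\sim_{k-1}$-class of $\kappa(l)$. This coloring $c$ needs at most $n_k$ colors, so $B'$ has a coloring $c'$ with $\mathrm{Out}(B',c')=\mathrm{Out}(B,c)$. Define $\kappa'$ on each leaf $l'$ of $B'$ by cases.

- Some move sends all of $S$ to $l'$. A move through $B$ with the same outcome sends all of $S$ to one leaf $l$. Put $\kappa'(l')=\kappa(l)$.
- The first case fails, but $l'$ is in the range of a move of $S$. Then some leaf $l$ of $B$ has the same profile and color as $l'$. Put $\kappa'(l')=\kappa(l)$.
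- No move of $S$ reaches $l'$. Choose any standard block with the correct root.

In the first two cases, the root of $\kappa'(l')$ is correct because the profiles agree, and its $\sim_{k-1}$-class is the one named by $c'(l')$.

Let $\mu'$ be a move of $S$. If it is constant, take the move $\mu$ chosen in the first case. The two attached blocks are then equal.

Otherwise, take any move $\mu$ with the same outcome. Corresponding leaves have the same profile and color, so their attached blocks are $\sim_{k-1}$-equivalent. This suffices, since every class of the kernel has at most $k-1$ elements. All the choices range over finite sets, so the construction is effective. ∎

Abelard will also have to write a block without knowing how high it must be. Say that a block $P$ *approximates* a standard block $B$ if $P$ extends to arbitrarily high blocks that are $\sim_m$-equivalent to $B$.

**Lemma 5.5 (Approximation).** *Let $B$ be standard. The block of height $0$ with the same root approximates $B$. If $P$ approximates $B$, so does some extension of $P$ by one level. It is decidable whether $P$ approximates $B$.*

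*Proof.* The first claim holds because $R_{h_0}=R_{h_0+ip}$ for all $i$. The second holds because $P$ has finitely many extensions by one level. For the third, Lemma 5.3 shows that the types of the extensions of $P$ by $h$ levels are computable from $P$ and $R_h$. By periodicity, it suffices to look for the type of $B$ with $h_0\le h<h_0+p$. ∎

### 5.2 The block game

**Definition 5.6 (Block Game).** A position of the *block game* is a partition of the goals into *clusters*, with a standard block for each cluster. Initially there is one cluster, and Abelard chooses its block, with root $s_0$. A round has two steps.

1. Abelard chooses an attachment for the block of each cluster.
2. Eloise chooses a move of each cluster through its block.

The new clusters are the classes of the kernels of these moves. Each receives the block attached to the leaf that it has reached. For each goal $j$, the round *emits* the $j$-th priority in the profile of the leaf reached by $j$.

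Eloise wins if $\psi$ is true when goal $j$ is read as "the greatest priority emitted infinitely often for $j$ is even".

This is a finite game with an $\omega$-regular winning condition. By [BL69], one of the players has a finite-memory winning strategy, and both the winner and the strategy can be computed.

**Lemma 5.7 (Block-Game Characterization).**

(i) *If Eloise wins the block game, then $\varphi$ has a computable witness with lookahead $2h_0$, which makes $O(d+1)$ queries on a track of depth $d$.*

(ii) *If Abelard wins the block game, he has a computable winning strategy in the disclosure game.*

*Proof.* *[Item (i)].* Cut the given labeling $\xi$ into standard blocks at the depths divisible by $h_0$. Simulate the block game, with Eloise following her finite-memory strategy. Each cluster sits at a track, and Abelard's choices are the blocks of $\xi$ at the corresponding places.

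In each round, the clusters sit at distinct tracks of the same depth, so their blocks are disjoint. On the inner nodes of each of these blocks, let $\eta$ be the first labeling that realizes Eloise's move. On all tracks never covered in this way, let $\eta$ take a fixed value.

The play of goal $j$ under $(\xi,\eta)$ is the concatenation of the leaves chosen for $j$. Its greatest recurring priority is thus the greatest one emitted infinitely often. Hence $\psi$ holds.

To compute $\eta$ at depth $d$, we simulate $\lfloor d/h_0\rfloor+1$ rounds. Each round reads a bounded number of values of $\xi$, all at depths below $d+2h_0$.

*[Item (ii)].* Abelard plays the disclosure game in phases. He keeps an auxiliary play of the block game, consistent with his finite-memory winning strategy.

At the start of a phase, let the auxiliary position consist of clusters $S_i$ with blocks $B_i$. He has pairwise incomparable tracks $\rho_i$ and blocks $B'_i$ of positive height that satisfy the following invariant.

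- (a) The labels already written by the two players lead every goal of $S_i$ to $\rho_i$.
- (b) $B'_i\sim_{|S_i|}B_i$.
- (c) The block $B'_i$, placed at $\rho_i$, agrees with the part of $\xi$ written so far, and its last level of inner nodes is not yet written.

At the beginning, $\rho_1=s_0$, and $B'_1=B_1$ is his initial choice in the block game.

His auxiliary strategy gives attachments $\kappa_i$ for the $B_i$. Lemma 5.4 turns them into attachments $\kappa'_i$ for the $B'_i$. He now writes $\xi$ level by level.

- On the inner nodes of $B'_i$, placed at $\rho_i$, he follows $B'_i$.
- From each leaf $l'$ of $B'_i$ downwards, he writes so that the written part always approximates $\kappa'_i(l')$. This is possible, and effective, by (c) and Lemma 5.5.
- Everywhere else, he writes a fixed label.

The phase ends when Eloise has written $\eta$ on all inner nodes of all the $B'_i$. By (c), this takes at least one round. If it never happens, Abelard wins.

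When the phase ends, both labelings are known on those nodes, because Eloise is never ahead of Abelard. They determine a move $\mu'_i$ of $S_i$ through $B'_i$. Lemma 5.4 provides matching moves $\mu_i$ through the $B_i$, which he records as Eloise's choice in the auxiliary play.

Consider a new cluster $S'$, which has reached a leaf $l'$ of $B'_i$. Its new track is that leaf, placed below $\rho_i$. The block $P$ written so far from this track approximates $\kappa'_i(l')$. By search, he finds a strictly higher block that extends $P$ and is $\sim_m$-equivalent to $\kappa'_i(l')$. He takes it as the new block of $S'$.

The new tracks are pairwise incomparable, and (a) and (c) hold by construction. Item 2 of Lemma 5.4 gives (b).

If every phase ends, the actual play of goal $j$ is the concatenation of the leaves $\mu'_i(j)$ over all phases. By Item 1 of Lemma 5.4, the greatest values of $\Omega_j$ on these segments are exactly the priorities emitted for $j$ in the auxiliary play. Abelard wins that play, so $\psi$ is false under $(\xi,\eta)$. Every step of his strategy is effective. ∎

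### 5.3 SL[BG, 1-alt] model checking

**Theorem 5.8 (Bounded Lookahead).** *For a finite CGS and a flat SL[BG] sentence with prefix $\forall^*\exists^*$, the following are equivalent.*

1. *There is a computable witness of bounded lookahead that makes $O(d+1)$ queries on tracks of depth $d$.*
2. *There is a computable witness.*
3. *There is a continuous witness.*
4. *There is a program transformer.*

*It is decidable whether these conditions hold. If they do, a witness as in Item 1 can be constructed, with constants depending on the CGS and the sentence.*

*Proof.* Item 1 implies Item 2. Item 2 implies Item 3, since a halting computation makes finitely many queries. It also implies Item 4, by replacing the oracle with calls to the given program.

Now solve the block game. If Eloise wins, Lemma 5.7(i) constructs a witness as in Item 1. If Abelard wins, Lemmas 5.7(ii) and 3.6 exclude Items 3 and 4. ∎

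**Theorem 5.9 (SL[BG, 1-alt] Model Checking).** *On finite CGSs, the semantics given by continuous maps, by computable maps, and by computable maps of bounded lookahead agree on SL[BG, 1-alt]. Their common model-checking problem is decidable.*

*Proof.* Process the subsentences from the inside out, replacing each with a fresh proposition that labels the states where it holds. It is then enough to treat flat sentences. For a prefix $\forall^*\exists^*$, apply Theorem 5.8.

For a sentence $\langle\!\langle\bar y\rangle\!\rangle[\![\bar x]\!]\psi$, every dependence map is constant. The labelings $\eta$ that satisfy $[\![\bar x]\!]\psi$ are recognized by an effectively constructible parity tree automaton [MMPV14, Section 5]. Its emptiness is decidable, and its language, if non-empty, contains a tree generated by a finite automaton [Rab72]. Such a tree is a computable witness that makes no queries. So all three semantics agree with the classical one on these flat sentences. ∎

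## 6. Conclusion

We studied when the evidence for a Strategy Logic sentence can be turned into a program. On finite structures, this is decidable for Boolean goals and one alternation. In that case bounded lookahead suffices, and for flat $\forall^*\exists^*$ sentences, access to the source code of the opponents gives no additional power. With two alternations, or with nested goals, the problem is undecidable for every admissible class of maps, although classical model checking is decidable for the whole logic.

Two questions remain open. First, among the prefix classes of SL[BG] given by a pattern of quantifier blocks, our results settle all but $\forall^*\exists^*\forall^*$. Second, the bound $h_0$ that we obtain is non-elementary in the number of goals, and we have proved no matching lower bound. The exact complexity of the decidable case is therefore not determined here.
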